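# Nonparametric Instrumental Regression: an Exact Posterior Regularized by the Unknown Operator

Claude

*Autonomous unpublished manuscript*

### Abstract

We study the exact posterior distribution of a nonparametric instrumental regression $\varphi$ when the conditional distribution of the regressors $Z$ given the instruments $W$ also receives a nonparametric prior. No quasi-likelihood is used, and the prior does not depend on the sample size. We assume that $\varphi$ is identified and that $(Z,W)$ has a density on a cube that is bounded above and away from zero. Two sampling schemes are considered: two independent samples with known reduced form variance, and one sample whose structural errors have bounded conditional variance and density.

For each scheme we give a single prior whose posterior is consistent in $L^2$ whenever either $\varphi$ or the conditional density of $Z$ has some positive Sobolev smoothness. No source condition, link condition or bound on the degree of ill-posedness is required. With a Matérn prior on $\varphi$ the posterior is consistent in measure, although the same prior can be inconsistent, with or without Tikhonov regularization, when the true operator is supplied. The reason is that integrating out the operator creates the missing penalty. Under link conditions, and with a prior tuned to the smoothness and the ill-posedness, the exact two-sample posterior also attains the minimax rate.

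**JEL codes:** C11, C14, C26.

**Keywords:** Instrumental Regression, Unknown Operator, Dirichlet Process, Posterior Consistency, Ill-posed Inverse Problem.

## 1 Introduction

Many structural economic relations take the form $Y=\varphi(Z)+U$ with endogenous regressors $Z$. Given instruments $W$ such that $\mathbb E(U|W)=0$, the function $\varphi$ solves

$$K\varphi=\mathbb E(Y|W),\qquad K\varphi=\mathbb E(\varphi(Z)|W).$$

The operator $K$ is unknown and its inverse is not continuous. Classical methods therefore estimate $K$ and regularize the inversion; see Newey and Powell (2003) [19], Hall and Horowitz (2005) [12] and Darolles, Fan, Florens and Renault (2011) [4].

Florens and Simoni (2008) [7] examine whether a prior distribution can do this work, and they meet two obstacles. First, a Gaussian prior need not produce a consistent posterior. They replace the posterior by a *regularized posterior*, which amounts to shrinking the prior with the sample size [8], and prove consistency when the truth lies in the reproducing kernel Hilbert space (RKHS) of the prior. Second, they treat an unknown $K$ by Bayesian methods only when it is parametric. In the nonparametric case they set aside the Dirichlet process, because it is discrete, and plug in a kernel estimator.

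Later work has mostly replaced the likelihood by a criterion function. Liao and Jiang (2011) [18] and Kato (2013) [14] combine a quasi-likelihood with sieves whose growth is tied to the ill-posedness. Wang, Zhou, Ren and Zhu (2021) [24] use a kernel quasi-likelihood. Kankanala (2025) [13] obtains consistency and rates for rescaled Gaussian priors when the truth is smoother than the prior paths, and he points out the difficulty of even constructing a joint prior in this model.

Exact posteriors have been analyzed in neighbouring problems. Knapik, van der Vaart and van Zanten (2011) [17] treat a known operator that is diagonal in the basis of the prior. Trabs (2018) [21] treats an unknown operator observed in white noise, with a link condition and truncated priors that depend on the noise level. Walker (2024) [23] treats conditional moment restrictions with a finite dimensional parameter. We know of no consistency theorem for an exact posterior of a nonparametric instrumental regression with a nonparametric unknown operator.

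In this paper we prove such a theorem, and show that a Bayesian treatment of the second obstacle also removes the first. We divide the range of $W$ into a random number of cells and place independent Dirichlet processes on the law of $Z$ in the cells. A direction that $K$ nearly annihilates does not change the predicted mean in a cell. It does increase the predictive variance, and the marginal likelihood charges for this in every cell. The total charge acts as a Tikhonov penalty.

Under identification, two-sided bounds on the density of $(Z,W)$ and the error conditions of Section 2, this gives consistency for a large class of priors on $\varphi$ that need bear no relation to the singular system of $K$ (Theorem 1). In particular, one fixed prior is consistent in $L^2$ at *every* square integrable $\varphi$ for every such design with a smooth density (Corollary 1). The effect comes from the uncertainty about $K$: for a Matérn prior there are designs in which the posterior is consistent in measure when $K$ is integrated out and inconsistent when $K$ is revealed (Lemma 1).

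Several ingredients have precedents. In linear instrumental variable models, integrating out the first stage produces a variance factor whose exponent grows with the number of instruments; see Drèze (1976) [5] and Kleibergen and Zivot (2003) [16]. There it is a source of bias, whereas here it regularizes. Petrone and Raftery (1997) [20] observed that the absence of ties drives the posterior of a partition under products of Dirichlet processes. Our one-sample prior combines the Cauchy invariance of Dirichlet means [25] with the idea of conditioning a nonparametric prior on a functional [15]; see also [1]. The use of weak compactness is familiar from penalized estimation [2], and sieve and prior mass arguments are standard [10].

Section 2 states the model. Section 3 constructs the priors and computes the posteriors. Section 4 contains the asymptotic results and Section 5 concludes. The proofs are collected in the Appendix.

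## 2 The Model

We write $L^2=L^2([0,1]^p)$, with norm $\|\cdot\|$, and $H^s$ for the Sobolev space of order $s$. For a probability measure $P$ we write $P\varphi=\int\varphi\,dP$. The true instrumental regression is $\varphi_*$.

**Assumption 1**

*(i) $(Z,W)$ has a density $f$ on $[0,1]^p\times[0,1]^q$ that is bounded above and away from zero.*

*(ii) The operator $K\varphi(w)=\int\varphi(z)f(z|w)\,dz$ is one-to-one on $L^2$.*

*(iii) $Y=\varphi_*(Z)+U$ with $\varphi_*\in L^2$ and $\mathbb E(U|W)=0$.*

The data $\mathcal D_n$ follow one of two schemes. The first is the scheme of [7, Section 4.1] and the second is the usual one.

**Assumption 2 (Case I)** *We observe two independent i.i.d. samples of size $n$: $(y_i,w_i)$ from the law of $(Y,W)$ and $(z_i,\tilde w_i)$ from the law of $(Z,W)$. The variance $Var(Y|W)=\sigma^2>0$ is constant and known.*

**Assumption 3 (Case II)** *We observe one i.i.d. sample $(y_i,z_i,w_i)$ of size $n$. The function $\mathbb E(U^2|W)$ is bounded, and $U$ has a bounded conditional density given $(Z,W)$.*

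## 3 Bayesian Analysis

All experiments are conditional on the instruments. The prior $\mu$ of $\varphi$ is a Borel probability measure on $C([0,1]^p)$.

Our main example is the Matérn process $G$, the centered stationary Gaussian process with spectral density proportional to $(1+|x|^2)^{-\beta}$, where $\beta>p/2$. Its RKHS is $\mathcal H=H^\beta([0,1]^p)$.

### 3.1 The Known Operator Case

As a benchmark, let $K$ be known and let $\mu$ be the law of $G$. The regularized posterior of [7] is

$$\mu^K_{\alpha_n}(d\varphi)\propto\exp\Big\{-\frac{\sum_i(y_i-K\varphi(w_i))^2}{2(\sigma^2+n\alpha_n)}\Big\}\mu(d\varphi),$$

and $\alpha_n=0$ gives the ordinary posterior.

**Lemma 1** *Let $\varphi_*\in L^2\setminus\mathcal H$ and $0\le\alpha_n\to0$. There is a $C^\infty$ density $f$ satisfying Assumption 1 (i)–(ii) such that, when $Y|W\sim\mathcal N(K\varphi_*(W),\sigma^2)$,*

$$\limsup_n\ \mathbb E\,\mu^K_{\alpha_n}\Big\{\varphi:\int\min\{(\varphi-\varphi_*)^2,1\}>\tfrac12\Big\}=1 .$$

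### 3.2 The Unknown Operator Case

For $J\in\{1,2^q,4^q,\dots\}$, divide $[0,1]^q$ into $J$ equal dyadic cubes $I$, called cells. Fix $a\ge3$. Independently of $\varphi\sim\mu$, let

$$\rho(J)\propto e^{-J\lambda(J)},\qquad P_I\,|\,J\ \sim\ i.i.d.\ \mathcal{DP}(a\,\mathrm{Leb}).$$

Here $\rho$ is the prior of $J$, $P_I$ is the law of $Z$ given $W=w$ for $w\in I$, and $\mathcal{DP}$ denotes the Dirichlet process. We take $\lambda(x)=\log x$, except in Section 4.2, where $\lambda(x)=x^\kappa$ with $\kappa>0$.

We use two standard facts [6], [10, Chapter 4]. On the set where they are distinct, $N$ draws $z_1,\dots,z_N$ from $P_I$ have marginal Lebesgue density $a^N/(a)_N$, where $(a)_N=a(a+1)\cdots(a+N-1)$. Given these draws,

$$P_I=\sum_{i=1}^ND_i\delta_{z_i}+D_0Q,\qquad (D_0,\dots,D_N)\sim Dir(a,1,\dots,1),\quad Q\sim\mathcal{DP}(a\,\mathrm{Leb}),\tag{1}$$

with $Q$ independent of the weights. The symbols $\mathbb E'$ and $\mathbb P'$ refer to integration over these auxiliary variables with the data held fixed. We write $N=N_I$ for the number of observations of $Z$ in the cell $I$, and we relabel observations within a cell.

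In Case I we complete the experiment with the Gaussian reduced form $Y|W=w\sim\mathcal N(P_I\varphi,\sigma^2)$ for $w\in I$. The true errors need not be Gaussian. If the cell contains $N'$ responses, with average $\bar y$, its contribution to the likelihood of $\varphi$ is

$$L_I(\varphi)=\mathbb E'\exp\Big\{-\frac{N'(\bar y-P_I\varphi)^2}{2\sigma^2}\Big\}.\tag{2}$$

### 3.3 The One-Sample Experiment

In Case II we need a prior on the joint law of $(Y,Z)$ in each cell that satisfies the moment restriction. Write $P_I=\sum_k\omega_k\delta_{\mathsf z_k}$ in stick-breaking order and put $t=P_I\varphi$. We attach to the atoms independent standard Cauchy responses $\mathsf y_k$, conditioned on $\sum_k\omega_k\mathsf y_k=t$.

This conditioning is explicit. Let $\chi(y)=1/\{\pi(1+y^2)\}$ and set

$$\mathsf y_1=\Big(t-\sum_{k\ge2}\omega_k\mathsf y_k\Big)\Big/\omega_1 .$$

Give $(\mathsf y_k)_{k\ge2}$ the density $\chi(\mathsf y_1)/\{\omega_1\chi(t)\}$ with respect to the i.i.d. Cauchy law. The series converges absolutely, because $\mathbb E\sum_k|\omega_k\mathsf y_k|^{1/2}<\infty$ under that law. The density integrates to one because Cauchy scales add under convolution.

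The law of $(Y,Z)$ given $W=w\in I$ is then $\sum_k\omega_k\delta_{(\mathsf y_k,\mathsf z_k)}$. Under this prior $\mathbb E(Y-\varphi(Z)|W)=0$ exactly, and $\varphi$ still has law $\mu$ and is independent of the first stage.

By the same convolution property, the responses at $N$ distinct atoms with masses $D_1,\dots,D_N$ have density

$$\prod_{i=1}^N\chi(y_i)\cdot\frac{\chi((t-\hat y)/D_0)}{D_0\,\chi(t)},\qquad \hat y=\sum_{i=1}^ND_iy_i .$$

The contribution of the cell to the likelihood of $\varphi$ is therefore

$$L_I(\varphi)=\mathbb E'\,\frac{D_0\{1+(P_I\varphi)^2\}}{D_0^2+(P_I\varphi-\hat y)^2}.\tag{3}$$

In both cases the posterior is

$$\Pi(J,d\varphi\,|\,\mathcal D_n)\ \propto\ \rho(J)\,H_J\prod_I\Big\{\frac{a^{N_I}}{(a)_{N_I}}L_I(\varphi)\Big\}\,\mu(d\varphi).\tag{4}$$

In Case I, $-2\sigma^2\log H_J$ is the within-cell sum of squares of the responses. In Case II, $H_J=1$.

The model is not dominated, but this causes no ambiguity. The observed $z_i$ are almost surely distinct, and the predictive law has a positive Lebesgue density on that set.

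## 4 Asymptotic Analysis

From now on, probabilities refer to the true distribution of the data. The absence of ties favours many cells and the prior $\rho$ favours few. The next lemma locates the balance.

**Lemma 2** *Let Assumption 1 and either Assumption 2 or Assumption 3 hold, and define $J_n$ by $J_n\lambda(J_n)=n$. For every $\delta>0$ there is $M$ such that*

$$\limsup_n\ \mathbb E\,\Pi(J\notin[J_n/M,MJ_n]\,|\,\mathcal D_n)\le\delta .$$

The following heuristic explains the results; it is not used in the proofs. Let $\Sigma_\varphi(w)$ be $\sigma^2+Var(\varphi(Z)|W=w)$ in Case I and $Var(Y-\varphi(Z)|W=w)$ in Case II. A normal approximation in each cell suggests that, up to a constant,

$$-\frac2n\sum_I\log L_I(\varphi)\approx\mathbb E\frac{\{K(\varphi-\varphi_*)(W)\}^2}{\Sigma_\varphi(W)}+\frac Jn\int\log\Sigma_\varphi(w)\,dw .$$

The second term is a penalty of $L^2$ type with parameter $J/n$. It is absent when $K$ is known.

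### 4.1 Posterior Consistency

Here $\rho(J)\propto J^{-J}$, so that $J_n\sim n/\log n$.

**Assumption 4**

*(i) For some $\gamma>0$ and all large $n$, there is a Borel set $\mathcal S_n$ with $\mu(\mathcal S_n^c)\le e^{-n}$ that can be covered by $\exp(n^{1-\gamma})$ balls of radius $n^{-\gamma}$ in the supremum norm.*

*(ii) For every $\delta>0$,*

$$\log\mu\big\{\varphi:\|\varphi-\varphi_*\|+\sqrt{\log n}\,\|K(\varphi-\varphi_*)\|_\infty\le\delta\big\}=o(n/\log n).$$

The inverse of $K$ does not appear in this assumption. Define

$$d_n(h)=\int\min\{h(z)^2,\log n\}\,dz .$$

**Theorem 1** *Let Assumptions 1 and 4 and either Assumption 2 or Assumption 3 hold. Then, for every $\epsilon>0$:*

*(i) $\Pi(d_n(\varphi-\varphi_*)>\epsilon\,|\,\mathcal D_n)\to0$ in probability. In particular, the posterior is consistent for convergence in measure.*

*(ii) If moreover $\mu(\|\varphi\|_\infty^2>\log n)\le e^{-n}$ for large $n$, then $\Pi(\|\varphi-\varphi_*\|>\epsilon\,|\,\mathcal D_n)\to0$ in probability.*

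The next result gives priors that can be chosen without any knowledge of $f$ or $\varphi_*$. Let $\Psi:\mathbb R\to\mathbb R$ be the inverse of $x\mapsto xe^{x^2}$.

**Corollary 1** *Let Assumption 1 and either Assumption 2 or Assumption 3 hold. Suppose that, for some $s>0$,*

$$\varphi_*\in H^s\qquad\text{or}\qquad\sup_w\|f(\cdot|w)\|_{H^s}<\infty .$$

*Let $G$ be any Matérn process. If $\mu$ is the law of $G$, the conclusion of Theorem 1 (i) holds. If $\mu$ is the law of $\Psi\circ G$, the posterior is consistent in $L^2$.*

The corollary applies to the designs of Lemma 1. With the same Gaussian prior and the same true distribution, the posterior (4) is consistent in measure, while the posterior that uses the true operator is not. The truth need not belong to the RKHS, and it may be discontinuous or unbounded.

### 4.2 Speed of Convergence

Theorem 1 puts no bound on the ill-posedness and gives no rate. When the ill-posedness and the smoothness are known, a different fixed prior gives the usual rate.

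Let $p=q$. Let $(\psi_{lk})$ be an orthonormal basis of continuous wavelets, with of order $2^{lp}$ elements at level $l\ge0$ and with $\|\sum_k|\psi_{lk}|\|_\infty\le C2^{lp/2}$. Put $|h|_t^2=\sum_{l,k}2^{2lt}\langle h,\psi_{lk}\rangle^2$.

**Theorem 2** *Let Assumptions 1 and 2 hold. Suppose that, for some $b\ge1$, $s>0$ and $A>0$, and for all $h\in L^2$,*

$$\|Kh\|\asymp|h|_{-b},\qquad\|Kh\|_{H^1}\le C|h|_{1-b},\qquad|\langle\varphi_*,\psi_{lk}\rangle|\le A2^{-l(s+p/2)} .$$

*Let $\mu$ be the law of $\sum_{l,k}A2^{-l(s+p/2)}u_{lk}\psi_{lk}$, with $u_{lk}$ i.i.d. uniform on $[-1,1]$, and let $\lambda(x)=x^{2(s+b)/p}$. Then, for every $M_n\to\infty$,*

$$\Pi\big(\|\varphi-\varphi_*\|>M_n\,n^{-s/(2s+2b+p)}\,\big|\,\mathcal D_n\big)\to0\quad\text{in probability.}$$

This is the minimax rate for smoothness $s$ and degree of ill-posedness $b$, even when $K$ is known; see [3]. The uniform wavelet prior is taken from [11].

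## 5 Conclusions

Under the assumptions of Corollary 1, Bayes' theorem with a fixed prior is enough to solve the instrumental regression problem. The penalty that has to be added by hand in plug-in methods appears when the operator is integrated out.

Our results have three limits. The lower bound on $f$ is used to make the penalty effective in every direction, and we have not removed it. Theorem 2 concerns only the two-sample experiment and is not adaptive. Finally, we have not studied the coverage of credible sets or the computation of (4).

## 6 Appendix A

The letters $c$ and $C$ denote positive constants that do not depend on $n$, on the cell or on $\varphi$. For a cell $I$ we use the following notation:

- $\mathbb E_I$ and $Var_I$ are moments conditional on $W\in I$;
- $m=n\,\mathbb P(W\in I)\asymp n/J$, and $r=\mathbb E_IY=\mathbb E_I\varphi_*(Z)$;
- $f_I$ is the density of $Z$ given $W\in I$;
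- $P=P_I$ is as in (1), with $D_i=\xi_i/\Gamma$. Here $\xi_1,\dots,\xi_N$ are standard exponential, $\xi_0$ is Gamma$(a,1)$, all are independent, and $\Gamma=\sum_{i\ge0}\xi_i$ is independent of $(D_i)$;
- $\phi_t$ is the $\mathcal N(0,t)$ density.

Our assumptions give $c\le f_I\le C$ and $\mathbb E_IY^2\le C$.

### 6.1 Proof of Lemma 1

Let $O$ be the set in the statement; it is open in $L^2$. Let $(u_j)$ be the cosine basis. For a finite dimensional space $V$ of cosine polynomials containing the constants, let $\mu_V$ be the Gaussian measure $\mu$ conditioned on $\varphi-\varphi_*\perp V$. Recall that $\|h\|_{\mathcal H}$ is the smallest constant in $|\langle u,h\rangle|\le C\,\mathrm{sd}\langle u,G\rangle$, $u\in L^2$, and that no finite constant exists if $h\notin\mathcal H$.

We first show that every $V$ has an extension $V'$ with $\mu_{V'}(O)$ arbitrarily close to one. Add a large multiple of some $u_j\perp V$ to the projection of $\varphi_*$ on $V$. This gives $\psi\in O\cap\mathcal H$ with $h=\varphi_*-\psi\perp V$. Since $h\notin\mathcal H$, there are cosine polynomials $u$ with $\langle u,h\rangle=1$ and $Var\langle u,G\rangle$ arbitrarily small. Put

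$$V'=V+\mathrm{span}\{u_j-\langle u_j,h\rangle u:\ j\le k\}.$$

Then $h\perp V'$, so $\mu_{V'}$ is $\mu$ conditioned on $\varphi-\psi\perp V'$. Let $\langle u_j',G\rangle$, with $u_j'\in V'$, be the best predictor of $\langle u_j,G\rangle$. Under $\mu_{V'}$, the variable $\langle u_j,\varphi-\psi\rangle$ has mean $\langle u_j'-u_j,\psi\rangle$ and variance $Var\langle u_j-u_j',G\rangle$. Hence

$$\int\|\varphi-\psi\|^2d\mu_{V'}\le(1+\|\psi\|_{\mathcal H}^2)\Big(\|h\|^2Var\langle u,G\rangle+\sum_{j>k}Var\langle u_j,G\rangle\Big),$$

which can be made arbitrarily small.

We now build $f$ by induction, in the spirit of [9]. Consider

$$f(z,w)=1+\sum_j\epsilon_jg_j(z)v_j(w),$$

where $\epsilon_j>0$, the $g_j$ are cosine polynomials with mean zero, and the $v_j$ are distinct nonconstant elements of the cosine basis of $[0,1]^q$. When the sum is finite, the likelihood is that of a finite dimensional linear regression on the projection of $\varphi$ on $V=\mathrm{span}(1,g_j)$. Then $\mu^K_{\alpha_n}$ converges weakly to $\mu_V$, in probability.

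At stage $k$, add finitely many terms so that $u_k\in V$ and $\mu_V(O)>1-1/k$. Choose $n_k>n_{k-1}$ with $\mathbb E\mu^K_{\alpha_{n_k}}(O)>1-2/k$. For fixed $n$ this expectation is continuous in $f$ for the supremum norm, by dominated convergence. We can therefore take all later coefficients so small that it stays above $1-3/k$. We also choose the coefficients so that $|f-1|\le1/2$ and the series converges with all its derivatives. The functions $1,g_1,g_2,\dots$ span a dense set, so the limiting $K$ is one-to-one. ∎

### 6.2 Proof of Lemma 2

We start with bounds for Case II. For $0<D\le1$, the function $F(t)=D(1+t^2)/\{D^2+(t-y)^2\}$ satisfies

$$\max(F,1/F)\le2(1+y^2)/D,\qquad|F'|\le2F/D .$$

Let $V_I=1+N^{-1}\sum_{i\le N}y_i^2$, with $V_I=1$ for an empty cell. The weights $D_i'=D_i/(1-D_0)$ are uniform on the simplex and independent of $D_0\sim Beta(a,N)$, and $\hat y^2\le\sum D_i'y_i^2$. Since $a\ge3$, we have $\mathbb E'D_0^{-j}\le(N+1)^j$ for $j=1,2$. Therefore

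$$\max(L_I,1/L_I)\le2(N+1)V_I,\qquad|L_I(\varphi)-L_I(\tilde\varphi)|\le4(N+1)^2V_I\|\varphi-\tilde\varphi\|_\infty.\tag{5}$$

Empty cells have $L_I=1$. It follows that

$$\sup_J\Big|\log\Big(H_J\int\prod_IL_I\,d\mu\Big)\Big|\le C\Big(n+\sum_{i=1}^n y_i^2\Big)=O_p(n).$$

The same bound holds in Case I. There $H_J\prod_IL_I\le1$, and the lower bound follows by restricting $\mu$ to a bounded set of positive mass.

Since $N!/a^N\le(a)_N/a^N\le N!$, the posterior of $J$ is proportional to

$$\exp\Big\{-J\lambda(J)-\sum_IN_I\log N_I+O_p(n)\Big\},$$

uniformly in $J$. By convexity, $\sum_IN_I\log N_I\ge n\log(n/J)$. For the largest admissible $J^0\le J_n$, the excess in this inequality is at most $(J^0/n)\sum_IN_I^2=O_p(n)$. The posterior odds of $J=xJ_n$ against $J^0$ are thus at most

$$\exp\{n(O_p(1)+\log x-x1_{\{x\ge1\}})\}.$$

Summing over the geometric grid of values $x\notin[1/M,M]$ proves the lemma. ∎

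The interval in Lemma 2 contains a bounded number of admissible values of $J$. It is therefore enough to prove Theorems 1 and 2 for the posterior conditional on $J$, along an arbitrary deterministic admissible sequence $J\asymp J_n$.

### 6.3 Analysis of One Cell

In this subsection $J\asymp n/\log n$, so that $m\asymp\log n$. We normalize $L_I$ by factors free of $\varphi$ and introduce a common notation for the two cases.

| | Case I | Case II |
|---|---|---|
| $\ell_I$ | $L_I/\sqrt{2\pi\sigma^2}$ | $L_I/\{\pi\sqrt m(1+r^2)\}$ |
| $\zeta$ | $r-\varphi_*(Z)$ | $U$ |
| $T_0$ | $\sqrt{N'}(\bar y-r)$ | $0$ |
| $v(w)$ | $Var(\varphi_*(Z)\mid W=w)$ | $\mathbb E(U^2\mid W=w)$ |

In Case II we set $\sigma=0$. In both cases $\Sigma(w)=\sigma^2+v(w)$ lies between two positive constants. Put

$$\Delta(w)=-\tfrac12\log(2\pi e\Sigma(w)),\qquad\Delta=\int\Delta(w)\,dw .$$

For $h=\varphi-\varphi_*$, define

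$$T=T_0+\frac1{\sqrt m}\sum_{i=1}^N\zeta_i,\qquad B=\frac1{\sqrt m}\sum_{i=1}^N(\xi_i-1)\zeta_i,\qquad X=\frac1{\sqrt m}\Big(\sum_{i=1}^N\xi_ih(z_i)+\xi_0Qh\Big).$$

Only $X$ depends on $\varphi$, and $T$ is a function of the data.

**Lemma 3** *For large $n$, $\mathbb E\,\ell_I(\varphi)\le C$. Moreover,*

$$\lim_{t\downarrow\sigma^2}\ \limsup_n\ \sup_{I,\varphi}\ \mathbb E\,|\ell_I(\varphi)-\mathbb E'\phi_t(T+B-X)|=0.\tag{6}$$

*Finally, $\sup_\varphi\ell_I(\varphi)$ and the Lipschitz constant of $\ell_I$ for the supremum norm are bounded by a variable $\Lambda_I$ with $\mathbb E\Lambda_I\le C\log^2n$.*

**Proof.** The last claim follows from (2) and (5).

In Case I, $\ell_I$ is bounded. With $\theta=\sqrt{N'm}/\Gamma$, which tends to one in probability,

$$\sqrt{N'}(\bar y-P\varphi)=\theta(T+B-X)+(1-\theta)T_0+\theta m^{-1/2}\xi_0(r-Q\varphi_*).$$

The last two terms are $o_p(1)$ and free of $\varphi$. Since $\sup_x|\phi_{\sigma^2}(\theta x+x')-\phi_t(x)|\to0$ as $(\theta,x',t)\to(1,0,\sigma^2)$, we get (6).

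In Case II, put $e_i=y_i-\varphi(z_i)$ and $k=D_0/\{D_0^2+(P\varphi-\hat y)^2\}$. Let $\eta$ be a further auxiliary standard Cauchy variable, and set

$$R=m^{-1/2}\Big\{\sum_{i=1}^N\xi_ie_i+\xi_0(\eta-Q\varphi)\Big\}=T+B-X+m^{-1/2}\xi_0(\eta-Q\varphi_*).$$

The last term is $o_p(1)$ and free of $\varphi$. Let $f_R$ be the density of $R$ under $\mathbb P'$. Integrating first over $\eta$ and then over $\Gamma$ gives

$$\mathbb E'k=\pi(a+N-1)\,m^{-1/2}f_R(0).\tag{7}$$

The $e_i$ have a density bounded uniformly in $\varphi$. By Chernoff's bound there is therefore an event $\mathcal E$, with $\mathbb P(\mathcal E^c)\le e^{-cm}$, on which at least $m/4$ of the $|e_i|$ exceed a constant $c>0$. On $\mathcal E$, for $m\ge16$,

$$|\mathbb E'e^{\mathrm ixR}|\le(1+c^2x^2/m)^{-m/8}\le(1+c^2x^2/16)^{-2}.$$

By Fourier inversion, $f_R$ and $|f_R'|$ are at most $C$ on $\mathcal E$. Off $\mathcal E$ we use $\mathbb E'k\le N+1$. Thus (7) yields

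$$\mathbb Ek\le C\sqrt m,\qquad\mathbb E\Big|\frac{\mathbb E'k}{\pi\sqrt m}-\mathbb E'\phi_t(R)\Big|\le C\sqrt t+o(1).\tag{8}$$

It remains to replace $1+(P\varphi)^2$ by $1+r^2$ in (3). We have

$$\hat y-r=(1-D_0)\sum D_i'(y_i-r)-D_0r,$$

and $\mathbb E'\sum D_i'^2\le 2/(N+1)$. Hence $\mathbb E[(\hat y-r)^2/D_0]\le C$. Since $k\le1/D_0$ and $k(P\varphi-\hat y)^2\le1$, it follows that $\mathbb E[k(P\varphi-r)^2]\le C$. By the Cauchy–Schwarz inequality,

$$\mathbb E|L_I-(1+r^2)\mathbb E'k|\le C+C(\mathbb Ek)^{1/2}\le Cm^{1/4}.$$

Together with (8), this proves the lemma. ∎

We write averages over cells as integrals over $w$, with $I$ the cell containing $w$. By the martingale convergence theorem, for real and for $L^2$-valued functions, almost every $w$ has the following properties as $I$ shrinks to $w$:

- $f_I\to f(\cdot|w)$ in $L^2$, and $z\mapsto\mathbb E_I(\zeta|Z=z)f_I(z)$ converges in $L^2$;
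- $Y^2$ and $\zeta^2$ are uniformly integrable under $\mathbb E_I$;
- $\mathbb E_I\zeta^2\to v(w)$ and, in Case I, $Var_IY\to\sigma^2$.

Call such a point *regular*. At a regular point, Lindeberg's theorem gives

$$(T,B)\Rightarrow\mathcal N(0,\Sigma(w))\otimes\mathcal N(0,v(w)),$$

and the law of $B$ under $\mathbb P'$ converges to $\mathcal N(0,v(w))$ in probability. In statements about convergence in law we may take $N$ to be Poisson with mean $m$, at a cost of $m^2/n\to0$ in total variation.

Let $\log_nx$ be the logarithm of $x$ after $x$ has been clipped to $[\log^{-3}n,\log^3n]$. Put

$$\mathcal L_n(\varphi)=J^{-1}\sum_I\log_n\ell_I(\varphi).$$

Changing one observation affects at most two cells. McDiarmid's bounded differences inequality therefore gives

$$\mathbb P\big(|\mathcal L_n(\varphi)-\mathbb E\mathcal L_n(\varphi)|>x\big)\le2\exp(-cx^2n/\log^3n).\tag{9}$$

The next lemma is the central step. It imposes no restriction on $\varphi$ other than its distance from $\varphi_*$.

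**Lemma 4** *For every $\epsilon>0$ there is $\delta>0$ such that, for large $n$, $\mathbb E\mathcal L_n(\varphi)\le\Delta-\delta$ whenever $d_n(\varphi-\varphi_*)>\epsilon$.*

**Proof.** Suppose not. Along a subsequence there are $\varphi_n=\varphi_*+h_n$ with $\liminf\mathbb E\mathcal L_n(\varphi_n)\ge\Delta$ and $d_n(h_n)\to d\in[\epsilon,\infty]$. If $d<\infty$, the functions $g_n=h_n1_{\{h_n^2\le\log n\}}$ are bounded in $L^2$, and we may assume that they converge weakly to some $g$.

Write $\ell=\ell_I(\varphi_n)$. Since $\mathbb E\log_n\ell\le\mathbb E\ell\le C$, Fatou's lemma gives

$$\Delta\le\int\limsup_n\mathbb E\log_n\ell\ dw.\tag{10}$$

With $N$ Poisson, the lower bound on $f_I$ gives

$$|\mathbb Ee^{\mathrm ixX}|\le\exp\Big\{-\int\frac{x^2h_n^2}{1+x^2h_n^2/m}\,f_I\Big\}\le\exp\{-c\min(x^2,1)\,d_n(h_n)\}.\tag{11}$$

We distinguish three cases.

*(a) $d=\infty$.* By (11) and Fourier inversion, $\mathbb E\phi_1(X)\to0$, so $|X|\to\infty$ in probability. Then $\ell\to0$ in probability by (6). Hence $\mathbb E\log_n\ell\to-\infty$ at every regular $w$, which contradicts (10).

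*(b) $d<\infty$ and $g\ne0$.* Since $K$ is one-to-one, $Kg(w)\ne0$ on a set of regular points of positive measure. Fix such a point. Then $\int g_nf_I\to Kg(w)$, so

$$m^{-1/2}\sum_{i=1}^N\xi_ig_n(z_i)=\sqrt m\,\{Kg(w)+o(1)\}+O_p(1).$$

The number of indices with $h_n^2(z_i)>\log n$ has mean at most $Cd_n(h_n)$. On the event that $|Qh_n|$ and all the $|h_n(z_i)|$ are at most $m^{3/4}$, the variable $X$ thus differs from the displayed sum by $O_p(m^{1/4})$.

On the complementary event, given the data and $Q$, the variable $X$ has a density bounded by $m^{-1/4}$, because every $\xi_i$ has a density bounded by one. So again $|X|\to\infty$ in probability, and (10) is contradicted as in (a).

*(c) $d<\infty$ and $g=0$.* Fix a regular $w$. We first show that $X$ is asymptotically independent of $(T,B)$. Fix real numbers $x_1,x_2,x$, let $\xi$ be an independent standard exponential variable, and put

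$$S=\{x_1+x_2(\xi-1)\}\zeta,\qquad F_n=\sqrt m\,\big(e^{\mathrm ix\xi h_n(Z)/\sqrt m}-1\big).$$

The terms $T_0$ and $\xi_0Qh_n$ are independent of each other and of the sums over $i$. With $N$ Poisson, the characteristic function of $(T,B,X)$ at $(x_1,x_2,x)$ is therefore the product of those of $(T,B)$ and $X$, multiplied by

$$\exp\mathbb E_I\big[\sqrt m\,(e^{\mathrm iS/\sqrt m}-1)F_n\big].\tag{12}$$

For fixed $x$ we have $|F_n|^2\le C(1+\xi^2)\min(h_n^2,\log n)$, so $F_n$ is bounded in mean square. Treating separately the set $\{h_n^2\le\log n\}$ and its complement, which has measure $O(1/m)$, we get

$$\mathbb E_I|F_n-\mathrm ix\xi g_n(Z)|=O(m^{-1/2}).$$

Since $S^2$ is uniformly integrable, the exponent in (12) equals

$$\mathrm i\,\mathbb E_I(SF_n)+o(1)=-x(x_1+x_2)\,\mathbb E_I\{\zeta g_n(Z)\}+o(1).$$

This tends to zero, because $g_n\to0$ weakly and $\mathbb E_I(\zeta|Z=\cdot)f_I$ converges strongly. Asymptotic independence follows.

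Take a subsequence that attains $\limsup\mathbb E\log_n\ell$ at $w$. Passing to a further subsequence, we may assume that $(T,\ell)\Rightarrow(T_\infty,\ell_\infty)$ and that the law of $X$ converges vaguely to a measure $\nu$ of mass at most one. By (11), $\nu\ne\delta_0$.

Write $\Sigma=\Sigma(w)$. For a continuous $\vartheta\ge0$ with compact support, Fatou's lemma, (6) and asymptotic independence give

$$\mathbb E\,\vartheta(T_\infty)\ell_\infty\le\lim_{t\downarrow\sigma^2}\lim_n\mathbb E\,\vartheta(T)\phi_t(T+B-X)=\mathbb E\,\vartheta(T_\infty)(\phi_\Sigma*\nu)(T_\infty).$$

Hence $\mathbb E(\ell_\infty|T_\infty)\le(\phi_\Sigma*\nu)(T_\infty)$. The positive parts of $\log\ell$ are uniformly integrable, since $\mathbb E\ell\le C$. By Fatou's lemma and Jensen's inequality,

$$\limsup_n\mathbb E\log_n\ell\le\mathbb E\log\ell_\infty\le\int\phi_\Sigma\log(\phi_\Sigma*\nu)<\int\phi_\Sigma\log\phi_\Sigma=\Delta(w).$$

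The last inequality is strict because $\phi_\Sigma*\nu$ has mass at most one and differs from $\phi_\Sigma$. As this holds at every regular $w$, it contradicts (10). ∎

We next record a moment bound for Case I, valid for any $J$. Let $\psi\in L^2$ and $r'=\mathbb E_I\psi(Z)$. Then

$$P\psi-r'=\sum D_i(\psi(z_i)-r')+D_0(Q\psi-r'),$$

and, given $N$, the terms on the right are orthogonal. Using $\mathbb E(N+1)^{-1}\le m^{-1}$ and $\mathbb E\{(N+1)(N+2)\}^{-1}\le m^{-2}$, we obtain

$$\mathbb E\,N'(\bar y-P\psi)^2\le Var_IY+\Big[\{2Var_I\psi(Z)+C\|\psi\|^2/m\}^{1/2}+\sqrt m\,|r'-r|\Big]^2.\tag{13}$$

**Lemma 5** *If $\psi_n=\varphi_*+h_n$ and $\|h_n\|+\sqrt{\log n}\,\|Kh_n\|_\infty\to0$, then*

$$\mathbb E\Big|J^{-1}\sum_I\log\ell_I(\psi_n)-\Delta\Big|\to0 .$$

**Proof.** Write $\ell=\ell_I(\psi_n)$. Since $|\mathbb E_Ih_n(Z)|\le\|Kh_n\|_\infty$, we have $X\to0$ in probability. At a regular $w$, (6) and the conditional limit of $B$ give $\ell-\phi_{\Sigma(w)}(T)\to0$ in probability. So $\log\ell$ converges in law to a variable with mean $\Delta(w)$.

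It suffices to show that $|\log\ell|$ is uniformly integrable at every regular $w$, with a mean bounded uniformly in $I$. Dominated convergence then gives

$$\mathbb E\mathcal L_n(\psi_n)\to\Delta,\qquad J^{-1}\sum_I\mathbb E|\log\ell_I-\log_n\ell_I|\to0,$$

and (9) concludes. The positive part of $\log\ell$ is controlled by $\mathbb E\ell\le C$.

For the negative part, put $R_0=\sqrt{N'}(\bar y-P\psi_n)$ in Case I. In Case II, put $R_0=m^{-1/2}\sum_{i=1}^N\xi_ie_i$ with $e_i=y_i-\psi_n(z_i)$. In both cases $R_0=T+B+o_p(1)$.

We use (13) in Case I and $\mathbb ER_0^2\le2\mathbb E_Ie_1^2+m(\mathbb E_Ie_1)^2$ in Case II. They give $\mathbb ER_0^2\le C$ and $\limsup\mathbb ER_0^2\le\Sigma(w)+v(w)$, which is the second moment of the limit law. Hence $R_0^2$ is uniformly integrable, and so is $\tau^2=\mathbb E'R_0^2$. It remains to prove

$$-\log\ell\le C(1+\tau^2),\tag{14}$$

up to a nonnegative term whose mean tends to zero uniformly in $I$. In Case I this is Jensen's inequality.

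In Case II, the $e_i$ have mean $o(1)$, a bounded second moment and a bounded density. Their positive and negative parts thus have means bounded away from zero. By the Paley–Zygmund and Chernoff inequalities, there is $c_1>0$ such that, with probability at least $1-2e^{-cm}$, at least $c_1m$ of them exceed $c_1$ and at least $c_1m$ are below $-c_1$. By (5) and the Cauchy–Schwarz inequality, the complementary event contributes $o(1)$ to $\mathbb E|\log\ell|$.

On the good event, choose $\lceil c_1m\rceil$ indices with $e_i>c_1$. Let $\mathbb P''$ be obtained from $\mathbb P'$ by multiplying the corresponding $\xi_i$ by $1+\theta$, where $\theta=(1+\tau)/(c_1^2\sqrt m)$. The Kullback–Leibler divergence of $\mathbb P''$ from $\mathbb P'$ is

$$KL=\lceil c_1m\rceil\{\theta-\log(1+\theta)\}\le C(1+\tau^2).$$

Under $\mathbb P''$, the variable $R_0$ has mean at least one and a log-concave density. A log-concave variable exceeds its mean with probability at least $1/e$ (Grünbaum's inequality), so $\mathbb P''(R_0\ge1)\ge1/e$. For any event $\mathcal E$ we have $\mathbb P''(\mathcal E)\log\{1/\mathbb P'(\mathcal E)\}\le KL+\log2$. Therefore

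$$q_0:=\mathbb P'(R_0\ge1)\ge e^{-C(1+\tau^2)} .$$

By Chebyshev's inequality, at least half of this mass lies below $\tau\sqrt{2/q_0}$. So the $\mathbb P'$-density of $R_0$ is at least $q_0^{3/2}/(3\tau)\ge e^{-C(1+\tau^2)}$ somewhere on $[1,\infty)$. The same argument applies on $(-\infty,-1]$. By log-concavity, the bound holds on all of $[-1,1]$.

Finally, let $R$ be as in the proof of Lemma 3. Under $\mathbb P'$, the difference $R-R_0=m^{-1/2}\xi_0(\eta-Q\psi_n)$ is independent of $R_0$, and it lies in $[-1,1]$ with probability at least $1/2$ for large $n$. Hence $f_R(0)\ge e^{-C(1+\tau^2)}$. Since $L_I\ge\mathbb E'k$ and $N\ge c_1m$, (7) gives $\ell\ge cf_R(0)$. This proves (14). ∎

### 6.4 Proof of Theorem 1

Given $J$, the posterior is proportional to $\prod_I\ell_I(\varphi)\,\mu(d\varphi)$.

We first bound the denominator. By Assumption 4 (ii), there is $\delta_n\to0$ such that the corresponding sets $\mathcal B_n$ satisfy $\log\mu(\mathcal B_n)=o(J)$. Lemma 5 holds for every sequence $\psi_n\in\mathcal B_n$, hence uniformly on $\mathcal B_n$. Jensen's inequality for $\mu(\cdot|\mathcal B_n)$ and Fubini's theorem give

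$$\int\prod_I\ell_I\,d\mu\ge\exp\{J(\Delta-o_p(1))\}.\tag{15}$$

Next, cover $\mathcal S_n\cap\{d_n(\varphi-\varphi_*)>\epsilon\}$ by at most $\exp(n^{1-\gamma})$ balls of radius $2n^{-\gamma}$ with centers in that set. By Lemma 4 and (9), with probability tending to one, every center $\tilde\varphi$ satisfies $\mathcal L_n(\tilde\varphi)\le\Delta-\delta/2$.

We have $\log x\le\log_nx+x/\log^3n$, and $\log_n$ has Lipschitz constant $\log^3n$. For $\varphi$ in the ball around $\tilde\varphi$ this gives

$$J^{-1}\sum_I\log\ell_I(\varphi)\le\mathcal L_n(\tilde\varphi)+\big(\log^{-3}n+2n^{-\gamma}\log^3n\big)J^{-1}\sum_I\Lambda_I\le\Delta-\delta/2+o_p(1),$$

uniformly over the balls. By (15), the posterior mass of the covered set tends to zero.

For every $\varphi$,

$$\prod_I\ell_I(\varphi)\le\Big(J^{-1}\sum_I\Lambda_I\Big)^J\le e^{o_p(n)}.$$

By (15), every set of prior mass at most $e^{-n}$ therefore has vanishing posterior mass. Applying this to $\mathcal S_n^c$ proves (i).

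For (ii), the same remark allows us to assume $\|\varphi\|_\infty^2\le\log n$. With $h=\varphi-\varphi_*$, the set $\{h^2>\log n\}$ has measure at most $d_n(h)/\log n$. Hence

$$\|h\|^2\le3d_n(h)+2\int_{\{h^2>\log n\}}\varphi_*^2 .$$

The last integral tends to zero uniformly on $\{d_n(h)\le1\}$, so (ii) follows from (i). ∎

### 6.5 Proof of Corollary 1

Let $\mathcal H_1$ and $\mathcal C_1$ be the unit balls of $\mathcal H$ and $C([0,1]^p)$. Let $\pi_0(x)=\mathbb P(\|G\|_\infty\le x)$, and let $\Phi$ be the standard normal distribution function. We use the following facts; see [22, Lemma 3 and its proof] for the first and [10, Chapter 11] for the others.

- For $x<1$, $-\log\pi_0(x)\le Cx^{-p/(\beta-p/2)}$, and the $x$-entropy of $\mathcal H_1$ in the supremum norm is at most $Cx^{-p/\beta}$.
- $\mathbb P(G\in M\mathcal H_1+x\mathcal C_1)\ge\Phi(\Phi^{-1}(\pi_0(x))+M)$.
- $\mathbb P(\|G-g\|_\infty\le x)\ge e^{-\|g\|_{\mathcal H}^2/2}\pi_0(x)$ for $g\in\mathcal H$.

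Since $p/\beta<2$, the first two facts show that $\mathcal S_n=2\sqrt n\,\mathcal H_1+\frac12n^{-\gamma}\mathcal C_1$ satisfies Assumption 4 (i) for $G$ when $\gamma$ is small. The map $\Psi$ is 1-Lipschitz, so the image of $\mathcal S_n$ serves for $\Psi\circ G$. Functions in this image are bounded by $\Psi(C\sqrt n)\le\sqrt{\log n}$, which gives the condition of Theorem 1 (ii).

We now check Assumption 4 (ii). We may assume $s\le1$. Let $S_t$ be the heat semigroup on the cube with Neumann boundary conditions. It is self-adjoint and contracts $L^1$, $L^2$ and $L^\infty$. For $t\le1$ it satisfies

$$\|g-S_tg\|\le Ct^{s/2}\|g\|_{H^s},\qquad\|S_tg\|_{C^j}\le C_jt^{-j/2}\|g\|_\infty .$$

Let $\bar\varphi_n$ be $\varphi_*$ clipped at $\pm\frac12\sqrt{\log n}$. Since $\varphi_*\in L^2$, we have $\|\bar\varphi_n-\varphi_*\|_{L^1}=o(1/\sqrt{\log n})$. Put $\psi_n=S_t\bar\varphi_n$ with $t=(\log n)^{-2/s}$. Then $\psi_n\to\varphi_*$ in $L^2$, and

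$$|K(\psi_n-\varphi_*)(w)|\le C\|\bar\varphi_n-\varphi_*\|_{L^1}+|\langle S_t\varphi_*-\varphi_*,f(\cdot|w)\rangle| .$$

Under either smoothness condition the last term is $O(1/\log n)$, uniformly in $w$, because $S_t$ is self-adjoint. For large $n$, the set in Assumption 4 (ii) thus contains $\{\|\varphi-\psi_n\|_\infty\le1/\log n\}$.

The derivatives of $\psi_n$ up to order $\lceil\beta\rceil$ are bounded by a power of $\log n$, and $\psi_n^2\le\frac14\log n$. Hence both $\|\psi_n\|_{\mathcal H}^2$ and $\|\Psi^{-1}\circ\psi_n\|_{\mathcal H}^2$ are at most $\sqrt n\log^Cn$. The first and third facts then give Assumption 4 (ii) for both priors. ∎

### 6.6 Proof of Theorem 2

Here $J\asymp n^{p/(2s+2b+p)}$. Put $\epsilon_n=\sqrt{J/n}\asymp J^{-(s+b)/p}$. For $h=\varphi-\varphi_*$, write $\bar h_I=\mathbb E_Ih(Z)$.

*Denominator.* Choose $l_0$ with $2^{l_0p}\asymp J$. For $l\le l_0$, require each $u_{lk}$ to lie within $2^{-(l_0-l)(s+b+1)}$ of its value for $\varphi_*$. This event has prior probability at least

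$$\exp\Big\{-C\sum_{l\le l_0}2^{lp}(l_0-l+1)\Big\}\ge e^{-CJ}.$$

On it, $\|Kh\|\le C\epsilon_n$, and so $\sum_Im\bar h_I^2\le CJ$. Jensen's inequality and (13) give $\int\prod_IL_I\,d\mu\ge e^{-O_p(J)}$.

*Numerator.* Since $m$ grows as a power of $n$, all cells have $N,N'\ge m/2$ with probability tending to one. On this event,

$$N'(\bar y-P\varphi)^2\ge\tfrac m4(P\varphi-r)^2-N'(\bar y-r)^2 .$$

The sum of the last terms over the cells is $O_p(J)$ and is free of $\varphi$.

The functions in the support of $\mu$ are uniformly bounded, and so is $\bar h_I$. With $r'=r+\bar h_I$,

$$P\varphi-r'=\Gamma^{-1}\Big\{\sum_{i=1}^N\xi_i(\varphi(z_i)-r')+\xi_0(Q\varphi-r')\Big\}.$$

Given the counts, Bernstein's inequality for the sum and the exponential bounds for $\xi_0$ and for $\{\Gamma<N/2\}$ show that $|P\varphi-r'|>|\bar h_I|/2$ has probability at most $Ce^{-cm\bar h_I^2}$. Consequently, given the counts,

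$$\mathbb E\exp\{-m(P\varphi-r)^2/8\sigma^2\}\le Ce^{-cm\bar h_I^2}.$$

The cells are independent given the counts. By Fubini's theorem and Markov's inequality, the integral of $\prod_IL_I$ over $\{\sum_Im\bar h_I^2>M_n^2J\}$ is at most $e^{O_p(J)-cM_n^2J}$. The posterior mass of this set therefore tends to zero.

*Inversion.* Outside this set, the step function with values $\bar h_I$ has norm at most $CM_n\epsilon_n$. It is the projection of $Kh$ on the step functions, for the law of $W$. By Poincaré's inequality and the assumptions on $K$,

$$|h|_{-b}\le CM_n\epsilon_n+CJ^{-1/p}|h|_{1-b}.$$

We have $\sum_k\langle h,\psi_{lk}\rangle^2\le C2^{-2ls}$. Splitting the wavelet series at the best level gives

$$|h|_t\le C|h|_{-b}^{(s-t)/(s+b)},\qquad-b\le t<s .$$

With $t=1-b$, the last two displays give $|h|_{-b}\le CM_n\epsilon_n$. With $t=0$, we conclude that

$$\|h\|\le C(M_n\epsilon_n)^{s/(s+b)}\le M_nn^{-s/(2s+2b+p)}$$

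for large $n$. ∎

## References

[1] Bornn, L., Shephard, N. and R. Solgi (2019), *Moment Conditions and Bayesian Non-parametrics*, Journal of the Royal Statistical Society B, **81**, 5–43.

[2] Chen, X. and D. Pouzo (2012), *Estimation of Nonparametric Conditional Moment Models with Possibly Nonsmooth Generalized Residuals*, Econometrica, **80**, 277–321.

[3] Chen, X. and M. Reiss (2011), *On Rate Optimality for Ill-posed Inverse Problems in Econometrics*, Econometric Theory, **27**, 497–521.

[4] Darolles, S., Fan, Y., Florens, J.P. and E. Renault (2011), *Nonparametric Instrumental Regression*, Econometrica, **79**, 1541–1565.

[5] Drèze, J.H. (1976), *Bayesian Limited Information Analysis of the Simultaneous Equations Model*, Econometrica, **44**, 1045–1075.

[6] Ferguson, T.S. (1973), *A Bayesian Analysis of Some Nonparametric Problems*, Annals of Statistics, **1**, 209–230.

[7] Florens, J.P. and A. Simoni (2008), *Nonparametric Estimation of an Instrumental Regression: a Bayesian Approach Based on Regularized Posterior*, preliminary version, Toulouse School of Economics.

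[8] Florens, J.P. and A. Simoni (2012), *Nonparametric Estimation of an Instrumental Regression: a Quasi-Bayesian Approach Based on Regularized Posterior*, Journal of Econometrics, **170**, 458–475.

[9] Freedman, D. (1965), *On the Asymptotic Behavior of Bayes Estimates in the Discrete Case II*, Annals of Mathematical Statistics, **36**, 454–456.

[10] Ghosal, S. and A. van der Vaart (2017), *Fundamentals of Nonparametric Bayesian Inference*, Cambridge University Press.

[11] Giné, E. and R. Nickl (2011), *Rates of Contraction for Posterior Distributions in $L^r$-metrics, $1\le r\le\infty$*, Annals of Statistics, **39**, 2883–2911.

[12] Hall, P. and J. Horowitz (2005), *Nonparametric Methods for Inference in the Presence of Instrumental Variables*, Annals of Statistics, **33**, 2904–2929.

[13] Kankanala, S. (2025), *Generalized Bayes in Conditional Moment Restriction Models*, arXiv:2510.01036.

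[14] Kato, K. (2013), *Quasi-Bayesian Analysis of Nonparametric Instrumental Variables Models*, Annals of Statistics, **41**, 2359–2390.

[15] Kessler, D., Hoff, P. and D. Dunson (2015), *Marginally Specified Priors for Non-parametric Bayesian Estimation*, Journal of the Royal Statistical Society B, **77**, 35–58.

[16] Kleibergen, F. and E. Zivot (2003), *Bayesian and Classical Approaches to Instrumental Variable Regression*, Journal of Econometrics, **114**, 29–72.

[17] Knapik, B., van der Vaart, A. and H. van Zanten (2011), *Bayesian Inverse Problems with Gaussian Priors*, Annals of Statistics, **39**, 2626–2657.

[18] Liao, Y. and W. Jiang (2011), *Posterior Consistency of Nonparametric Conditional Moment Restricted Models*, Annals of Statistics, **39**, 3003–3031.

[19] Newey, W.K. and J.L. Powell (2003), *Instrumental Variable Estimation of Nonparametric Models*, Econometrica, **71**, 1565–1578.

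[20] Petrone, S. and A.E. Raftery (1997), *A Note on the Dirichlet Process Prior in Bayesian Nonparametric Inference with Partial Exchangeability*, Statistics & Probability Letters, **36**, 69–83.

[21] Trabs, M. (2018), *Bayesian Inverse Problems with Unknown Operators*, Inverse Problems, **34**, 085001.

[22] van der Vaart, A. and H. van Zanten (2011), *Information Rates of Nonparametric Gaussian Process Methods*, Journal of Machine Learning Research, **12**, 2095–2119.

[23] Walker, C.D. (2024), *Semiparametric Bayesian Inference for a Conditional Moment Equality Model*, arXiv:2410.16017.

[24] Wang, Z., Zhou, Y., Ren, T. and J. Zhu (2021), *Quasi-Bayesian Dual Instrumental Variable Regression*, arXiv:2106.08750.

[25] Yamato, H. (1984), *Characteristic Functions of Means of Distributions Chosen from a Dirichlet Process*, Annals of Probability, **12**, 262–267.
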